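# Online Consistency of the Nearest Neighbor Rule under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest neighbor rule learns every measurable label function on an upper doubling space if each instance is sufficiently random given the whole past (Dasgupta and So, 2024). We ask how much of this randomness the rule uses. We show that four-wise independence suffices for online consistency, on upper doubling spaces and for every distribution on a finite-dimensional normed space. This remains true when an adversary keeps any constant fraction of the instances, chosen in hindsight, and it implies the theorem of Dasgupta and So. Three-wise independence does not suffice, even for the uniform distribution on an interval. The exact thresholds are two for the expected mistake rate, three for the probability of a mistake in a given round, and four for the almost-sure mistake rate.

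## 1 Introduction

Let $(\mathcal X,\rho)$ be a separable metric space with a Borel probability measure $\nu$, and let $\eta:\mathcal X\to\mathcal Y$ be a measurable function into a countable set of labels. The *nearest neighbor rule* (Fix and Hodges, 1951) processes a stream $X_1,X_2,\ldots$ as follows. In each round $n\ge2$:

- it finds a point $\tilde X_n$ among $X_1,\ldots,X_{n-1}$ closest to $X_n$, breaking ties arbitrarily,
- it predicts $\eta(\tilde X_n)$,
- it stores $X_n$ with its true label $\eta(X_n)$.

Let $M_N$ count its mistakes up to round $N$. The rule is **online consistent** if $M_N/N\to0$ almost surely.

Dasgupta and So (2024) prove online consistency in two regimes. If the stream is *ergodically dominated*, meaning that sets of small $\nu$-mass are visited with small limiting frequency, then the rule learns every function with negligible boundary. To learn every measurable function, they assume that the space is upper doubling and that the stream is *uniformly dominated*: sets of small mass are unlikely to be hit in any round, even given the entire history.

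These assumptions are far apart. The first is a law of large numbers, and pairwise independence implies it. The second requires fresh randomness in every round, so it excludes streams that are computed from finitely many of their first terms. There is a standard scale on which to measure the distance between them. Call a process a **$k$-wise source** if any $k$ of its terms are independent, each with law $\nu$. For which $k$, if any, does the nearest neighbor rule learn every measurable function?

A finite answer is not evident, since the event that one point is the nearest neighbor of another involves all earlier points.

### 1.1 Main results

**Three thresholds.** We work on *admissible* spaces (Definition 11). These include the upper doubling spaces, and $\mathbb R^d$ with any norm and any probability measure.

**Theorem 1.** *On an admissible space, each guarantee below holds for every measurable $\eta$ and every $k$-wise source with the indicated $k$. Each fails for some binary $\eta$ and some $(k-1)$-wise source with the uniform law on $[0,1)$.*

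| Guarantee | $k$ |
|---|---|
| $\mathbb E M_N/N\to0$ | 2 |
| $\Pr(\eta(X_n)\ne\eta(\tilde X_n))\to0$ | 3 |
| $M_N/N\to0$ almost surely | 4 |

The positive half is Theorem 12 and the negative half is Theorem 2. In the counterexamples, the upper limit of the quantity in question can be made arbitrarily close to one.

The number four arises as follows. To defeat the rule, a few atypical points must be the nearest neighbors of many later ones. We bound the influence of all small sets at once by counts of colliding *pairs* of instances (Theorem 16). Pairwise independence determines the means of these counts, and four-wise independence determines their variances. Under three-wise independence, the counts can be far too large with a probability that does not decay with the length of the stream.

**Adversarial selection.** The guarantees for $k=2$ and $k=4$ survive an adversary who sees the whole source and shows the learner any subsequence of positive lower density. Selection from an i.i.d. source can simulate any uniformly dominated process, up to a small fraction of rounds. The universal consistency theorem of Dasgupta and So is therefore a consequence of ours, and on $\mathbb R^d$ it needs no condition on the measure (Corollary 13).

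**Labels that can be learned with less.** For the uniform law on a cube, pairwise independence already gives online consistency when $\eta$ can be approximated at resolution $r$ with error $o(1/\log\log(1/r))$ (Theorem 9). This is sharp, since the error for our three-wise counterexample is $O(1/\log\log(1/r))$.

**Notation.** We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $\rho(x,S)$ for the distance from $x$ to a set $S$. An integer $N$ is *dyadic* if it is a power of two. We use the strong law of large numbers for identically distributed, pairwise independent, integrable variables (Etemadi, 1981).

## 2 Non-convergence under limited independence

We begin with the ways in which the rule can fail. For a function $\eta$ on $[0,1)^d$, let $\alpha_q(\eta)$ be the least Lebesgue measure of $\{\eta\ne\eta'\}$, over functions $\eta'$ that are constant on dyadic cubes of side $2^{-q}$.

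**Theorem 2 (Non-convergence).** *Let $\nu$ be uniform on $[0,1)$ and let $0<\varepsilon<1$. In each case below, there are a binary measurable $\eta$ and a source with the stated properties.*

*(a) The source is 3-wise, $\alpha_q(\eta)=O(1/\log q)$, and $\limsup M_N/N\ge1-\varepsilon$ almost surely.*

*(b) The source is 2-wise, and $\limsup\Pr(\eta(X_n)\ne\eta(\tilde X_n))\ge1-\varepsilon$.*

*(c) The source is 1-wise, and $\limsup\mathbb EM_N/N\ge1-\varepsilon$.*

If instances approach a stored point at a fast geometric rate, that point is the nearest neighbor of all of them. Blanchard (2022) used this mechanism to defeat the rule. The next lemma hides many such chains inside an exactly three-wise independent block. The probability that they appear does not depend on the parameter $m$, which controls the length of the block.

**Lemma 3 (A three-wise independent trap).** *Take integers $1\le\ell\le m$ and $L\ge1$. Put $s=2\ell+2L+2$ and let $D\ge m+s$. Let $O\subset[0,1)$ consist of the points whose binary digits in positions $D+1,\ldots,D+\ell$ vanish. There are a three-wise independent block of $2^m(2^\ell+L)$ uniform points and an event $\Gamma$ of probability at least $2^{-3s-6}$ such that:*

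*(i) On $\Gamma$, if the block is presented after any $n_0$ points, at least $L\big(2^m(1-2^{1-\ell})-n_0\big)$ of its points have a unique nearest neighbor, and that neighbor lies in $O$.*

*(ii) Conditioned on $\Gamma$, each point of the block is still uniform.*

For part (b), it is enough to place one point badly.

**Lemma 4 (A pairwise independent trap).** *Let $\ell\ge2$. For all large $T$, there are a set $O\subset[0,1)$ of measure $2^{-\ell}$ and a pairwise independent block of uniform points with the following property. If the block is presented after any $n_0$ fixed points, then with probability at least $1-2/\ell-2^{3-\ell}-n_0/T$, every nearest neighbor of its last point lies in $O$.*

*Proof of Theorem 2.* Choose integers $\lambda\ge2/\varepsilon$ and $\ell_0\ge2$ with $2^{1-\ell_0}\le\varepsilon/2$.

(a) We concatenate independent blocks from Lemma 3, in stages $\ell=\ell_0,\ell_0+1,\ldots$. The result is a 3-wise source. Stage $\ell$ uses $L=\lambda2^\ell$ and $s_\ell=2\ell+2L+2$, and it has $2^{3s_\ell+6}$ blocks. The $j$th block overall uses $m=\ell+j^2$, where $\ell$ is its stage. If $j_\ell$ is the index of the last block in stage $\ell$, then all blocks of this stage use
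$$D_\ell=\ell+j_\ell^2+s_\ell .$$
They therefore share one set $O_\ell$, of measure $2^{-\ell}$. Let $\eta$ be the indicator of $O^*=\bigcup_\ell O_\ell$, and note that $\nu(O^*)\le\varepsilon/2$.

The events $\Gamma$ of the blocks are independent, and their probabilities sum to at least one in each stage. Almost surely, infinitely many occur. The number of points before block $j$ is
$$n_0\le2(1+\lambda)2^{2\ell+(j-1)^2}=o(2^m),$$
because $\ell\le\ell_0+j$. So at the end of a block whose event occurs, the fraction of all rounds so far with $\tilde X_n\in O^*$ is at least $\lambda/(1+\lambda)-o(1)$. By the strong law, the fraction with $X_n\in O^*$ tends to $\nu(O^*)$. Subtracting gives $\limsup M_N/N\ge1-\varepsilon$.

To bound $\alpha_q(\eta)$, let $\ell$ be the first stage with $D_\ell+\ell>q$. The sets of earlier stages depend only on the first $q$ digits, so $\alpha_q(\eta)\le2^{1-\ell}$. Also $\log q\le\log(D_\ell+\ell)=O(s_\ell)=O(2^\ell)$. Hence $\alpha_q(\eta)=O(1/\log q)$.

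(b) Concatenate independent blocks from Lemma 4, one for each $\ell\ge\ell_0$, with $T\ge\ell n_0$. Let $\eta$ indicate the union of their sets. At the last round of a block, the prediction is $1$ with probability tending to one, while the true label is $1$ with probability at most $\varepsilon/2$.

(c) In the construction for (a), condition each block on its own event $\Gamma$. By Lemma 3(ii), this gives a 1-wise source. The lower bound on the fraction of rounds with $\tilde X_n\in O^*$ now holds at the end of every block. The expected fraction with $X_n\in O^*$ is still at most $\varepsilon/2$. ∎

## 3 Sources and selecting adversaries

Four-wise independence is compatible with complete predictability, as a classical type of construction shows (compare Joffe, 1974).

**Example 5 (A random cubic).** Let $U_0,\ldots,U_3$ be independent and uniform on $[0,1)$, and set
$$X_n=U_0+U_1n+U_2n^2+U_3n^3\pmod 1 .$$
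This is a 4-wise source, because a nonsingular integer Vandermonde matrix preserves the uniform law on the torus. Its fourth differences vanish modulo one, so each term is determined by the previous four. No finite measure uniformly dominates it.

**Selecting adversaries.** To compare sources with adaptive processes, we let an adversary discard terms.

**Definition 6 (Mistakes under selection).** Let $M_N^*$ be the largest number of mistakes that the rule makes when run on a subsequence of $X_1,\ldots,X_N$, over all subsequences and all ways of breaking ties.

Thus $M_N\le M_N^*$. If $M_N^*=o(N)$, the mistake rate vanishes simultaneously on all subsequences of positive lower density.

Suppose now that each $X_n$ is drawn from a law $\mu_n$ that depends measurably on the past. The process is *uniformly dominated* by $\nu$ if, for each $\varepsilon>0$, there is $\delta>0$ such that $\nu(A)<\delta$ implies $\mu_n(A)<\varepsilon$ for all $n$ and all histories. The following is a variant of the coupling of Haghtalab, Roughgarden and Shetty (2021) and Block et al. (2022).

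**Lemma 7 (Uniform domination as selection).** *Let $(X_n)$ be uniformly dominated by $\nu$, and let $0<\varepsilon<1/2$. There are an integer $L$ and a coupling with an i.i.d. sequence $(Z_n)$ of law $\nu$ such that, almost surely for all large $N$, deleting at most $2\varepsilon N$ terms of $X_1,\ldots,X_N$ leaves a subsequence of $Z_1,\ldots,Z_{2LN}$.*

**Counts of points and pairs.** Part (b) of the next lemma is our only use of four-wise independence.

**Lemma 8 (Concentration of counts).**

*(a) For a 2-wise source and fixed Borel sets $A_N$, almost surely*
$$\#\{n\le N:X_n\in A_N\}\le N\nu(A_N)+N^{3/4}\quad\text{for all large dyadic }N.$$

*(b) Fix $K>0$. Let $H_N\subset\mathcal X^2$ be Borel sets whose horizontal and vertical sections all have mass at most $K/N$. Let $\mathcal P_N$ be a fixed set of ordered pairs of distinct indices at most $N$, and put*
$$U_N=\#\{(n,n')\in\mathcal P_N:(X_n,X_{n'})\in H_N\}.$$
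*For a 4-wise source, almost surely $U_N\le\mathbb EU_N+N^{3/4}$ for all large dyadic $N$.*

## 4 Consistency for functions with a log-log modulus

The label function in Theorem 2(a) is very rough. We now show that it has to be.

**Theorem 9 (Online consistency from pairwise independence).** *Let $\nu$ be uniform on $[0,1)^d$, with any norm. There is a constant $C$ such that, for every 2-wise source and every measurable $\eta$,*
$$\limsup_{N\to\infty}\frac{M_N}N\le C\limsup_{q\to\infty}\,\alpha_q(\eta)\log q\qquad\text{a.s.}$$

The proof uses a form of the packing bound of Dasgupta and So: a point can serve as a nearest neighbor only a bounded number of times at each scale. Recall that a metric is *doubling* if every ball can be covered by a bounded number of balls of half the radius.

**Lemma 10.** *In a doubling space, there is a constant $C_0$ with the following property. If $0<r\le\rho(z_j,a)<R$ for $j=1,\ldots,k$, and $\rho(z_i,z_j)\ge\rho(z_j,a)$ whenever $i<j$, then $k\le C_0\lceil\log_2(R/r)\rceil$.*

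*Proof.* The points whose distance to $a$ lies in $[u,2u)$ form a $u$-separated subset of $B(a,2u)$. Such a set has bounded size. ∎

*Proof of Theorem 9.* Since $M_N$ is nondecreasing, we may take $N=2^j$ at the cost of a factor of two. Set
$$q=\lfloor j/(2d)\rfloor,\qquad r=(j^3N)^{-1/d},\qquad R=(j/N)^{1/d}.$$
Let $A$ be the set, of mass $\alpha_q(\eta)$, where $\eta$ differs from a best approximation on cubes of side $2^{-q}$. Write $u_n=\rho(X_n,\tilde X_n)$. Every mistake up to time $N$ falls into one of four cases. The bounds below hold almost surely for large $j$.

1. *$u_n\ge R$.* These instances are $R$-separated, so there are $O(N/j)$ of them.
2. *$u_n<r$.* The expected number of pairs at distance less than $r$ is $O(N/j^3)$. It follows from Markov's inequality and Borel–Cantelli that there are at most $N/j$ such pairs.
3. *$X_n$ is within $R$ of a cube other than its own.* This region has mass $O(R2^q)=o(1)$. By Lemma 8(a), it receives $o(N)$ instances.
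4. *$r\le u_n<R$, and $X_n$ or $\tilde X_n$ lies in $A$.* At most $N\alpha_q(\eta)+N^{3/4}$ instances lie in $A$. By Lemma 10, each accounts for $O(\log(R/r))=O(\log q)$ such rounds.

Thus $M_N\le O(N\alpha_q(\eta)\log q)+o(N)$. ∎

## 5 Universal consistency on admissible spaces

We now remove all conditions on the label function.

**Definition 11 (Admissible space).** The space $(\mathcal X,\rho,\nu)$ is *admissible* if it is of one of two types.

- **(N)** It is $\mathbb R^d$ with a norm, and $\nu$ is arbitrary.
- **(U)** The metric is doubling, and there are $c,d>0$ such that $\nu(B(x,r))\le cr^d$ for all balls, and each bounded set can be covered by $O(r^{-d})$ balls of radius $r$ as $r\to0$.

The upper doubling spaces of Dasgupta and So are of type (U), once the measure is normalized.

**Theorem 12 (Universal consistency).** *Let the space be admissible and let $\eta$ be measurable.*

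*(a) For every 2-wise source, $\mathbb EM_N^*/N\to0$.*

*(b) For every 3-wise source, $\Pr(\eta(X_n)\ne\eta(\tilde X_n))\to0$.*

*(c) For every 4-wise source, $M_N^*/N\to0$ almost surely.*

**Corollary 13.** *On an admissible space, the rule is online consistent for every measurable $\eta$ and every process uniformly dominated by $\nu$.*

There are two ingredients. The first is a Lusin-type version of the mutually-labeling sets of Dasgupta and So.

**Lemma 14.** *For each $\delta>0$, there is a Borel set $G$ with $\nu(G^c)<\delta$ and a finite Borel partition $G=G_1\cup\dots\cup G_b$ such that*
$$x,x'\in G_i,\quad z\in G,\quad\rho(x,z)\le\rho(x,x')\quad\Longrightarrow\quad\eta(z)=\eta(x).$$

So a mistake with both $X_n$ and $\tilde X_n$ in $G$ can occur only on the first visit to some $G_i$. The second ingredient bounds the harm done by the few instances outside $G$.

**Definition 15 (Influence).** A finite nonempty set $S\subset\mathcal X$ *captures* a sequence $z_1,\ldots,z_k$ if no $z_j$ lies in $S$ and
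$$\rho(z_j,S)\le\rho(z_i,z_j)\qquad\text{for all }i<j .$$
Let $I_N(\gamma)$ be the greatest length of a subsequence of $X_1,\ldots,X_N$ captured by some set of at most $\gamma N$ points.

The set $S$ is arbitrary and may be chosen in hindsight. We bound $I_N(\gamma)$ by measurable quantities, so its expectation may be read as an outer expectation.

**Theorem 16 (Uniform influence bound).** *On an admissible space, for every $\varepsilon>0$ there is $\gamma>0$ such that:*

*(a) every 2-wise source satisfies $\limsup\mathbb EI_N(\gamma)/N\le\varepsilon$;*

*(b) every 4-wise source satisfies $\limsup I_N(\gamma)/N\le\varepsilon$ almost surely.*

*Proof of Theorem 12(a) and (c).* Fix $0<\varepsilon<1$. Take $\gamma\le\varepsilon$ from Theorem 16, and take $G$ from Lemma 14 with $\delta=\varepsilon\gamma$. Let $s_N$ count the indices $n\le N$ with $X_n\notin G$, and let $S$ be the set of these instances.

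Run the rule on any subsequence. At most $s_N$ mistakes occur at instances outside $G$. At most $b$ occur with both the instance and its neighbor in $G$. In each remaining mistake, the instance is in $G$ and its nearest neighbor is in $S$. These instances form a subsequence captured by $S$. Hence
$$s_N\le\gamma N\quad\Longrightarrow\quad M_N^*\le\gamma N+b+I_N(\gamma).\tag{1}$$
Markov's inequality gives $\Pr(s_N>\gamma N)\le\varepsilon$, so $\limsup\mathbb EM_N^*/N\le3\varepsilon$ for a 2-wise source. By the strong law, $s_N\le\gamma N$ eventually, so $\limsup M_N^*/N\le2\varepsilon$ almost surely for a 4-wise source. Let $\varepsilon$ decrease to zero along a sequence. ∎

Part (b) is proved in Appendix C.

*Proof of Corollary 13.* Fix $0<\varepsilon<1/2$, and take $L$ and $(Z_n)$ from Lemma 7. Take $\gamma\le\varepsilon$ from Theorem 16 with tolerance $\varepsilon/L$. Choose $G$ from Lemma 14 so that $\mu_n(G^c)<\gamma/2$ always. The martingale strong law gives $s_N\le\gamma N$ eventually.

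Split the mistakes as in (1). After at most $2\varepsilon N$ deletions, the captured subsequence is a subsequence of $Z_1,\ldots,Z_{2LN}$, and $S$ still captures it. By Theorem 16(b), what remains has length at most $(2\varepsilon+o(1))N$. Thus $\limsup M_N/N\le5\varepsilon$ almost surely, and $\varepsilon$ was arbitrary. ∎

## 6 The influence of a small set of points

We prove Theorem 16 here for type (N). Type (U) is simpler and appears in Appendix D.

For an arbitrary measure, the radius of a ball says nothing about its mass, so counting scales as in Section 4 does not help. We use two other observations. Instances captured from nearby produce many close pairs. Instances captured from far away must arrive in a monotone order, which crowds them into a small part of space-time.

### 6.1 Cones and balls of fixed mass

For $0<p<1$, let
$$r_p(x)=\min\{r\ge0:\nu(\bar B(x,r))\ge p\}.$$
This function is 1-Lipschitz, and the open ball $B(x,r_p(x))$ has mass at most $p$. The next lemma is the cone argument of Stone (1977); see also Devroye, Györfi and Lugosi (1996).

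**Lemma 17 (Cones).** *For any norm, $\mathbb R^d\setminus\{0\}$ can be partitioned into a finite number $\kappa$ of Borel cones such that:*

*(a) if $u,v$ lie in the same cone and $\|u\|\le\|v\|$, then $\|u-v\|<\|v\|$;*

*(b) $\nu\{x:0<\rho(x,z)\le r_p(x)\}\le\kappa p$ for every $z$.*

### 6.2 A space-time decomposition

Fix an integer $J\ge2$. For $N>J^3$, set
$$p=J^3/N,\qquad m=\lceil N/J^2\rceil,\qquad Q=\lceil N/J\rceil .$$
The following objects depend on $\nu$, $J$ and $N$, but not on the source.

**Anchors and sectors.** An i.i.d. sample of size $m$ misses $\bar B(x,r_p(x))$ with probability at most $e^{-mp}\le1/J$. By Fubini, there is a fixed set $Y$ of at most $m$ *anchors* such that
$$A=\{x:\rho(x,Y)>r_p(x)\}\quad\text{satisfies}\quad\nu(A)\le1/J .$$
Let $y(x)$ be the nearest anchor to $x$, with ties broken in a fixed order. Partition $\mathbb R^d$ into at most $\kappa m$ *sectors*, according to $y(x)$ and the cone containing $x-y(x)$. Each anchor joins its own first cone. On the $i$th sector, define
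$$g(x)=i+\frac{\rho(x,Y)}{1+\rho(x,Y)}\in[i,i+1).$$

**Slabs and boxes.** Remove from $\mathbb R$ the quantiles of $g$ under $\nu$ at levels $1/Q,\ldots,(Q-1)/Q$. This leaves at most $Q$ open intervals. Their preimages under $g$, called *slabs*, each have mass at most $1/Q$. Divide $\{1,\ldots,N\}$ into at most $J$ *windows* of at most $Q$ consecutive times. A *box* is the product of a slab and a window.

**Two pair counts.** Among ordered pairs of distinct indices $n,n'\le N$:

- let $V_N$ count those for which $(X_n,n)$ and $(X_{n'},n')$ lie in the same box;
- let $W_N$ count those for which $0<\rho(X_n,X_{n'})<r_p(X_n)$.

For a 2-wise source,
$$\mathbb EV_N\le NQ\cdot\frac1Q=N,\qquad\mathbb EW_N\le N^2p=J^3N.\tag{2}$$
Both counts have the form required by Lemma 8(b). The sections have mass at most $J/N$ for $V_N$, and at most $\kappa J^3/N$ for $W_N$ by Lemma 17(b).

*Proof of Theorem 16 for type (N).* Let $S$ have at most $\gamma N$ points and capture a subsequence $(z_j)$ of $X_1,\ldots,X_N$. The points $z_j$ are distinct. Call $z_j$ *near* if $\rho(z_j,S)\le r_p(z_j)$. Call it *far* if it is not near and $z_j\notin A$.

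*Near terms.* Assign each near term $z$ to a closest point $a\in S$, and group these terms by $a$ and the cone containing $z-a$. There are at most $\kappa\gamma N$ groups. If $z\ne z'$ share a group and $\rho(z',a)\le\rho(z,a)$, then Lemma 17(a) gives
$$0<\rho(z,z')<\rho(z,a)\le r_p(z).$$
So each unordered pair in a group contributes to $W_N$, and the squared group sizes sum to at most $N+2W_N$. By Cauchy–Schwarz, the number of near terms is at most $\sqrt{\kappa\gamma N(N+2W_N)}$.

*Far terms.* Suppose that $z_i$ and $z_j$, with $i<j$, are far terms in one sector with anchor $y$. Then
$$\rho(z_i,z_j)\ge\rho(z_j,S)>r_p(z_j)\ge\rho(z_j,y).$$
This rules out $z_i=y$, and by Lemma 17(a) it forces $\rho(z_i,y)>\rho(z_j,y)$. Thus $g$ strictly decreases in time along the far terms of each sector. In particular, all far terms have distinct values of $g$, so at most $Q$ of them lie in no slab.

Suppose that $[i,i+1)$ meets $q_i$ of the open intervals. Along the far terms of sector $i$, the slab can only move down and the window can only move forward. These terms therefore visit at most $q_i+J-1$ boxes. Since $\sum_iq_i\le Q+\kappa m$, the total number of boxes visited is at most
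$$Q+\kappa mJ\le4\kappa N/J .$$
The squared occupancies of all boxes sum to at most $N+V_N$. By Cauchy–Schwarz, the visited boxes contain at most $\sqrt{4\kappa N(N+V_N)/J}$ terms.

*Combining the bounds.* Every term is near, far, or in $A$. We have shown that
$$I_N(\gamma)\le\#\{n\le N:X_n\in A\}+Q+\sqrt{\kappa\gamma N(N+2W_N)}+\sqrt{4\kappa N(N+V_N)/J}.$$
For a 2-wise source, (2) and Jensen's inequality give
$$\limsup_{N\to\infty}\frac{\mathbb EI_N(\gamma)}N\le\frac2J+\sqrt{\kappa\gamma(1+2J^3)}+\sqrt{\frac{8\kappa}J}.$$
For a 4-wise source, Lemma 8 gives the same bound on $\limsup I_N(\gamma)/N$ along dyadic $N$, almost surely. Since $I_N(\gamma)$ is nondecreasing in $N$, twice this bound holds along all $N$. Choose $J$ large and then $\gamma$ small. ∎

## 7 Related work

**Nearest neighbor rule.** Consistency for i.i.d. data goes back to Cover and Hart (1967). In $\mathbb R^d$, noiseless measurable labels are learned under every distribution (Stone, 1977; Devroye, 1981). Some geometric assumption is needed even for i.i.d. data: Pestov (2025) shows that a complete separable space has this property exactly when it is sigma-finite dimensional in the sense of Nagata. Dependent data are treated by Kulkarni and Posner (1995), Holst and Irle (2001) and Ryabko (2006). Hanneke (2021) and Blanchard (2022) construct processes on which the rule fails although other learners succeed.

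The closest work is that of Dasgupta and So (2024). From it we take the plan of isolating a small exceptional region and bounding the long-term influence of the instances in it. Their influence bound uses cover trees and applies to adapted subsets of a uniformly dominated process. Theorem 16 applies to all small sets at once and needs no conditioning on the past. Bhattacharjee, So and Dasgupta (2025) treat noisy labels with the $k_n$-nearest neighbor rule, again under uniform domination. We know of no earlier determination of the independence needed for nearest neighbor consistency.

**Limited independence.** Exact thresholds are a familiar goal in hashing. For example, five-wise independence suffices for linear probing to run in constant expected time (Pagh, Pagh and Ružić, 2009), while four-wise independence does not (Pătraşcu and Thorup, 2010). Knudsen and Stöckel (2015) study quicksort and min-wise hashing in the same spirit.

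Several of our tools come from this literature. Controlling a quadratic statistic by four-wise independence is the device of Alon, Matias and Szegedy (1999). The three-wise independence of random affine maps over $\mathbb F_2$ is standard. Lemma 4 balances several strategies to obtain the correct collision probabilities, as do the lower bounds just cited. The conditional Chebyshev step in Theorem 12(b) is also used for min-wise hashing. The staircase count in Section 6 is a standard way of bounding monotone subsequences.

The sources in Theorem 2 are built from blocks of growing length, with no stationarity requirement. We leave open whether requiring stationarity lowers any of the thresholds.

## A Proofs for Section 2

### Proof of Lemma 3

Put $q=m+s$ and $w=2^{-q}$. Dyadic intervals of length $w$ are *fine cells*, and those of length $2^{-(m+\ell)}$ are *coarse cells*. Note that $2^{-(m+2\ell)}=4^{L+1}w$.

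**Construction.** Draw independent and uniform
$$F\in\mathbb F_2^{q\times(m+\ell)},\qquad F'\in\mathbb F_2^{\ell\times(m+\ell)},\qquad a\in\mathbb F_2^q,\qquad a'\in\mathbb F_2^\ell .$$
As a function of $F'$, choose a linear injection $\iota:\mathbb F_2^m\to\ker F'$. As a function of $(F,F')$, choose an $\mathbb F_2$-linear surjection $\phi:\mathbb F_2^q\to\mathbb F_{2^s}$ with $\phi F\iota=0$. Both exist by counting dimensions.

Fix distinct $\xi_1,\ldots,\xi_L\in\mathbb F_{2^s}$. Independently draw a uniform polynomial $P$ of degree at most two over $\mathbb F_{2^s}$. Given all of this, draw $c_1,\ldots,c_L$ independently, with $c_t$ uniform in $\phi^{-1}(P(\xi_t))$.

The block has two kinds of points. All binary digits not specified below are fresh fair bits.

- For each $v\in\mathbb F_2^{m+\ell}$ there is a *seed*. Its first $q$ digits are $Fv+a$, and its digits in positions $D+1,\ldots,D+\ell$ are $F'v+a'$.
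- For each $1\le t\le L$ and $i\in\mathbb F_2^m$ there is a *follower of type $t$*. It is obtained by taking a point whose first $q$ digits are $F\iota(i)+c_t$ and adding $4^tw$ modulo one.

Present the seeds first, then the followers of types $L,L-1,\ldots,1$. Use a fixed order of indices within each group.

**Three-wise independence.** The seeds form one group, with shift $(a,a')$. The followers of type $t$ form a group with shift $c_t$. Given $(F,F')$, any three shifts are independent and uniform, because $P$ takes independent uniform values at any three arguments and is independent of $(a,a')$. Each point is determined by $(F,F')$, its group's shift and its own fresh bits, and it is uniform given $(F,F')$. So if one of three points shares its group with neither of the others, it is uniform and independent of that pair.

It remains to consider two or three points in the same group. Their specified digits are values of a uniformly random affine map at distinct arguments. For followers, this holds because $\iota$ is injective and independent of $F$, so that $F\iota$ is uniform, and $c_t$ is uniform and independent of $F\iota$. Any two or three distinct vectors over $\mathbb F_2$ are affinely independent, so these values are independent and uniform. Adding $4^tw$ modulo one preserves this.

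**The event.** Let $\Gamma$ be the event that:

1. $F'$ has rank $\ell$;
2. the first $m+\ell$ rows of $F$ form an invertible matrix;
3. the next $\ell$ rows of $F$, composed with $\iota$, have rank $\ell$;
4. $P$ is the constant polynomial $\phi(Fv_0+a)$, where $v_0$ solves $F'v_0=a'$.

Under condition 1, a solution $v_0$ exists and $\ker F'=\operatorname{im}\iota$, so the constant in condition 4 does not depend on the choice of $v_0$.

A uniform binary matrix has full rank with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Given $F'$, conditions 2 and 3 concern independent uniform matrices. Given any $(F,F',a,a')$ satisfying conditions 1–3, condition 4 has probability $2^{-3s}$. Hence $\Pr(\Gamma)\ge2^{-3s-6}$.

The last conditional probability does not depend on $(a,a')$. So given $\Gamma$ and $(F,F')$, the pair $(a,a')$ is still uniform. Then $\phi(Fv_0+a)$ is uniform, and so is each $c_t$. This proves (ii).

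**Nearest neighbors on the event.** Assume $\Gamma$. By condition 2, each coarse cell holds exactly one seed. The $2^m$ seeds indexed by $v_0+\operatorname{im}\iota$ lie in $O$; call them *hubs*.

The map $F\iota$ is injective, so its image equals $\ker\phi$. Condition 4 then gives $c_t\in Fv_0+a+\operatorname{im}F\iota$. Thus, before the addition of $4^tw$, the followers of type $t$ lie one in each hub's fine cell.

By condition 3, the digits in positions $m+\ell+1,\ldots,m+2\ell$ are equidistributed over the hubs. Discard the hubs for which these digits are all zero or all one. Also discard those whose coarse cell contains one of the $n_0$ old points. At least $2^m(1-2^{1-\ell})-n_0$ hubs remain.

Let $z$ be a remaining hub, with fine cell $[e,e+w)$. Its coarse cell contains $[e-4^{L+1}w,\,e+4^{L+1}w)$. Its follower $x$ of type $t$ lies in $[e+4^tw,\,e+(4^t+1)w)$, and so
$$\bar B(x,|x-z|)=[z,2x-z]\subset[e,\,e+4^{t+1}w).$$
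This interval lies in the coarse cell, so it contains no old point and no other seed. Earlier followers of $z$ lie at or beyond $e+4^{t+1}w$. A follower of another hub can enter this coarse cell only within $4^Lw$ of its left end, which is to the left of $e$. Hence $z$ is the unique nearest neighbor of $x$. This holds for all $L$ followers of $z$, proving (i). ∎

### Proof of Lemma 4

Divide $[0,1)$ into $T$ equal cells. The *rim* of a cell consists of its two end intervals of relative length $2^{-\ell-1}$, and the rest is its *core*. Let $O$ be the union of the rims. The block begins with $n=\ell2^\ell T$ i.i.d. uniform points $X_1,\ldots,X_n$.

**Choosing a cell.** The *pattern* of a cell is the pair (number of points in its rim, number in its core). Its mean is $\bar\pi=(\ell,f)$, where $f=\ell(2^\ell-1)$. Consider
$$\pi_1=(\ell-1,0),\qquad\pi_2=(\ell+1,0),\qquad\pi_3=(\ell,\ell f).$$
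The point $\bar\pi$ lies in the interior of this triangle, with barycentric weight $1/\ell$ on $\pi_3$.

Let $\Gamma$ be the event that all three patterns occur. As $T\to\infty$, the patterns of any two given cells converge in law to independent vectors with independent Poisson coordinates. Chebyshev's inequality, applied to the number of cells with each pattern, gives $\Pr(\Gamma)\to1$.

Choose a cell $C$ as follows. On $\Gamma$, pick $i\in\{1,2,3\}$ with probability $w_i$, and then a uniform cell among those with pattern $\pi_i$. Off $\Gamma$, pick a uniform cell. The mean pattern of $C$ is
$$\Pr(\Gamma)\sum_iw_i\pi_i+e_T,$$
where $e_T$ does not depend on the weights and $\|e_T\|_1=\ell2^\ell\Pr(\Gamma^c)\to0$. For large $T$, we can therefore choose the weights so that this mean is exactly $\bar\pi$ and $w_3+\Pr(\Gamma^c)\le2/\ell$. The last point $X^*$ of the block is uniform in $C$.

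**Pairwise independence.** The construction is invariant under permutations of the cells and of the first $n$ points. In particular, $C$ and $X^*$ are uniform. For any cell $c$ and $i\le n$,
$$\Pr(X_i\in\operatorname{rim}(c),\,C=c)=\frac{\ell}{nT}=\frac1T\Pr(X_i\in\operatorname{rim}(c)).$$
Given $X_i\in\operatorname{rim}(c)$, the other $T-1$ values of $C$ are equally likely by symmetry, so $C$ is conditionally uniform. The same calculation applies to cores. The choice of $C$ depends only on which rim or core contains each point. Hence $C$, and with it $X^*$, is independent of $X_i$.

**The last round.** With probability at least $1-2/\ell$, the cell $C$ has pattern $\pi_1$ or $\pi_2$. Given this, both ends of its rim are occupied except with probability at most $2^{2-\ell}$. The point $X^*$ lies in the core except with probability $2^{-\ell}$, and $C$ contains an old point with probability at most $n_0/T$. Outside these exceptions, the closest points on both sides of $X^*$ lie in the rim of $C$. ∎

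## B Proofs for Section 3

### Proof of Lemma 7

Each $\mu_n$ has a density $f_n$ with respect to $\nu$. It can be chosen jointly measurable in the history and the point, since the Borel sigma-algebra is countably generated. Let $\delta$ correspond to $\varepsilon$, and take an integer $L>1/\delta$. Then $\nu(f_n>L)<\delta$, so $g_n=\min(f_n,L)$ has integral $a_n\ge1-\varepsilon$.

In round $n$, toss a coin with heads probability $a_n$. On heads, read unread terms $Z_t$ in order, accepting each with probability $g_n(Z_t)/L$, and let $X_n$ be the first one accepted. On tails, draw $X_n$ from the density $(f_n-g_n)/(1-a_n)$. The conditional law of $X_n$ is $\mu_n$.

The number of terms read in a round has conditional mean $L$ and bounded conditional second moment. Tails has conditional probability at most $\varepsilon$. By the martingale strong law, for all large $N$ the first $N$ rounds read at most $2LN$ terms and have at most $2\varepsilon N$ tails. Delete the rounds with tails. ∎

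### Proof of Lemma 8

The count in (a) has variance at most $N$.

For (b), expand the variance of $U_N$ into covariances. Two disjoint index pairs contribute zero, by four-wise independence. There are at most $4N^3$ terms in which the pairs share exactly one index. Conditioning on the shared instance bounds each by $(K/N)^2$. There are at most $2N^2$ terms in which they share both indices, each at most $K/N$. Hence
$$\operatorname{Var}U_N\le(4K^2+2K)N .$$

In both cases, a deviation of $N^{3/4}$ has probability $O(N^{-1/2})$. This is summable over dyadic $N$, and Borel–Cantelli applies. ∎

## C Proofs for Section 5

### Proof of Lemma 14

A finite Borel measure on a metric space is inner regular with respect to closed sets. Since $\mathcal Y$ is countable, there are finitely many closed sets $F_y\subset\{\eta=y\}$ whose union $F$ has mass greater than $1-\delta$. For each $u\in F_y$, choose $r_u>0$ with $B(u,3r_u)\cap F\subset F_y$.

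By separability, countably many of the sets $B(u,r_u)\cap F$ cover $F$. Finitely many of them have a union $G$ of mass greater than $1-\delta$. Make these sets disjoint to obtain $G_1,\ldots,G_b$.

If $x,x'\in G_i\subset B(u,r_u)$ and $\rho(x,z)\le\rho(x,x')$, then $z\in B(u,3r_u)$. When $z\in G$, both $x$ and $z$ therefore have the label of $u$. ∎

### Proof of Theorem 12(b)

Given $X_n$, the earlier terms are pairwise independent with law $\nu$. For any jointly measurable family of sets $A_x$, Chebyshev's inequality gives
$$\Pr\big(X_1,\ldots,X_{n-1}\notin A_{X_n}\,\big|\,X_n\big)\le\frac1{(n-1)\,\nu(A_{X_n})}.\tag{3}$$
In particular, for any $b$ disjoint Borel sets, the probability that $X_n$ is the first visit to one of them is at most $b/(n-1)$. Taking $G$ from Lemma 14, we obtain
$$\Pr(\eta(X_n)\ne\eta(\tilde X_n))\le\delta+\frac b{n-1}+\Pr(X_n\in G,\ \tilde X_n\notin G).\tag{4}$$

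*Type (N).* Fix $K>0$ and put $p=K/n$ for large $n$. By (3), the event $\rho(X_n,\tilde X_n)>r_p(X_n)$ has probability at most $2/K$. Otherwise, the last event in (4) requires an $i<n$ with
$$X_i\notin G\qquad\text{and}\qquad0<\rho(X_n,X_i)\le r_p(X_n).$$
By Lemma 17(b) and a union bound, this has probability at most $n\delta\kappa p=\kappa K\delta$. The upper limit of (4) is thus at most $\delta+2/K+\kappa K\delta$. Let $\delta\to0$ and then $K\to\infty$.

*Type (U).* Fix a ball $\mathcal X_0$ of mass at least $1-\varepsilon$, and put $r=(K/n)^{1/d}$. For large $n$, partition $\mathcal X_0$ into at most $Cn/K$ Borel sets of diameter less than $r$, where $C$ depends only on $\mathcal X_0$. By (3), the event $\rho(X_n,\tilde X_n)\ge r$ has probability at most $\varepsilon+2C/K$.

The probability that some earlier term lies in $B(X_n,r)\setminus G$ is at most $n\delta cr^d=cK\delta$. So the upper limit of (4) is at most $\delta+\varepsilon+2C/K+cK\delta$. Let $\delta\to0$, then $K\to\infty$, then $\varepsilon\to0$. ∎

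## D Proofs for Section 6

### Proof of Lemma 17

Partition the unit sphere into finitely many Borel sets of diameter less than one, and take the cones over them. If $u',v'$ are unit vectors in the same cone and $0<s\le t$, then
$$\|su'-tv'\|\le s\|u'-v'\|+(t-s)<t .$$
This proves (a).

For (b), let $A$ be the part of the set in question for which $x-z$ lies in one given cone. If $x\in A$, then by (a),
$$\{x'\in A:\rho(x',z)\le\rho(x,z)\}\subset B(x,r_p(x)),$$
and the right side has mass at most $p$. If nonempty, $A$ is an increasing union of countably many sets of the form on the left. Hence $\nu(A)\le p$. Sum over the cones. ∎

### Proof of Theorem 16 for type (U)

Fix $J\ge2$ and a ball $\mathcal X_0$ of mass at least $1-1/J$. By the covering condition, there is $K\ge1$ such that, for $R=(K/N)^{1/d}$ and all large $N$, every $R$-separated subset of $\mathcal X_0$ has at most $N/J$ points.

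Put $r=(JN)^{-1/d}$, and let $U_N$ count the ordered pairs of distinct indices at most $N$ whose instances are at distance less than $2r$. The sections of this relation have mass at most $c2^d/(JN)$. So Lemma 8(b) applies to 4-wise sources, and $\mathbb EU_N\le c2^dN/J$ for every 2-wise source.

Let a set $S$ of at most $\gamma N$ points capture a subsequence $(z_j)$. Assign each $z_j$ to a closest point of $S$, and write $u_j=\rho(z_j,S)$.

- The terms in $\mathcal X_0$ with $u_j\ge R$ are $R$-separated, so there are at most $N/J$.
- By Lemma 10, each point of $S$ is assigned at most $C_J=C_0\lceil d^{-1}\log_2(KJ)\rceil$ terms with $r\le u_j<R$.
- Among the terms with $u_j<r$ assigned to a given point, all but the first are at distance less than $2r$ from an earlier one. So at most $\gamma N+U_N$ terms have $u_j<r$.

Therefore
$$I_N(\gamma)\le\#\{n\le N:X_n\notin\mathcal X_0\}+N/J+(C_J+1)\gamma N+U_N .$$
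For a 2-wise source, this gives
$$\limsup_{N\to\infty}\frac{\mathbb EI_N(\gamma)}N\le\frac{2+c2^d}J+(C_J+1)\gamma .$$
For a 4-wise source, Lemma 8 and monotonicity in $N$ bound $\limsup I_N(\gamma)/N$ by twice this quantity, almost surely. Choose $J$ large and then $\gamma$ small. ∎
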